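# Counting the Weighted Centers of the Q Method for Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q method keeps the primal and dual variables in one Jordan frame. We count the strictly feasible pairs of this kind whose eigenvalue products equal given positive weights. For a strictly feasible program over a simple algebra of rank $r$ and dimension $N$, with distinct weights and generic data, the number lies between $r!$ and $2^N r!$. The lower bound is attained. For real, complex and quaternion matrices the number can reach $e^{N/8-O(r\log r)}$, with weights arbitrarily close to equal. For strictly feasible monotone complementarity problems the least generic number is an Euler characteristic. For a simple algebra with $r\ge2$ and distinct weights, it is $r!$ if the Peirce constant is even and $0$ if it is odd.

**Key words.** Symmetric cone programming, Q method, weighted centers, Jordan algebras, monotone complementarity, Morse theory.

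## 1 Introduction

The Q method was introduced for semidefinite programming (SDP) by Alizadeh, Haeberly and Overton [1], and extended to symmetric cones by Alizadeh and Xia [2]. Its iterates have the form $x=Q\lambda$, $z=Q\omega$. Here $\lambda$ and $\omega$ are diagonal in a fixed Jordan frame, and $Q$ is an automorphism of the Jordan algebra. The method takes Newton steps on the system

$$AQ\lambda=b,\qquad A^*y+Q\omega=c,\qquad \lambda_j\omega_j=w_j,\qquad \lambda_j,\omega_j>0, \tag{1}$$

with every $w_j$ equal to the barrier parameter. A feasible iterate solves (1) for some other positive weights $w$, and the neighborhood in [2] measures centrality through these weights. We call the pair $(x,z)$ given by a solution of (1) a *$w$-center*.

A strictly feasible linear program has exactly one $w$-center for each $w$ [13], so the weights are coordinates on the interior of its primal-dual feasible set. We ask how many $w$-centers a symmetric cone program has. Since we count pairs $(x,z)$, relabeling a frame gives nothing new.

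Several other weighted centers are known. Monteiro and Pang [14] prescribe $XZ+ZX$ and obtain existence and uniqueness; Yoshise [19] extends this to symmetric cones. Chua [5] obtains unique centers from Cholesky factors, and Brinkhuis, Luo and Zhang [4] define centers through the matrix logarithm. Closest to our question, Sturm and Zhang [16] prescribe the eigenvalues of $XZ$ and prove existence. None of these notions requires the variables to share a frame. The Jacobian of the Q method is studied on the central path and at the optimum in [1, 2], but we know of no count of the solutions of (1).

In this paper we show that the count is governed by the topology of the orbit $\mathcal O_w$ of $w$ under automorphisms. Consider strictly feasible problems all of whose $w$-centers are nonsingular, which is the case for almost all $(b,c)$.

- For programs, the least number of centers is exactly the sum $\beta(w)$ of the mod 2 Betti numbers of $\mathcal O_w$. The Morse index of a center with regular $x$ and $z$ can be read from the Schur complement of the Q method.
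- If the weights in each block are distinct, there are at most $2^N\beta(w)$ centers, where $N$ is the dimension of the algebra. For real, complex and quaternion matrices this is sharp up to the constant in the exponent.
- For monotone complementarity problems, the least number is exactly the Euler characteristic $\chi(w)$ of $\mathcal O_w$. This decides, for every symmetric cone and every positive $w$, whether all strictly feasible monotone problems have a $w$-center.

The proofs use the logarithmic barrier of [4], carried over to Jordan algebras, and the fact that commutation is a first-order condition on an orbit [12, 15]. The topology of the orbits is classical [3, 8, 17].

In § 2 we identify the centers with the zeros of a vector field on $\mathcal O_w$. Programs are treated in § 3 and complementarity problems in § 4. Examples are given in § 5, among them a $2\times2$ SDP whose self-dual embedding has no center for certain weights. We conclude in § 6. The Appendix collects the facts we use.

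### Notations

Let $V=V_1\oplus\dots\oplus V_n$ be a Euclidean Jordan algebra of dimension $N$ with identity $e$. The *blocks* $V_i$ are simple of rank $r_i$, and $\nu=\sum r_i$. We use $\langle x,z\rangle=\operatorname{tr}(xz)$. The cone of squares defines the order $\succeq$, and $V_{++}$ is its interior. The quadratic representation is $P$. The identity component of the automorphism group is $K$, with Lie algebra $\mathfrak k$.

Given a Jordan frame $f_1,\dots,f_\nu$, let $W$ be its span, and write $a=\sum a_jf_j$ for $a\in W$. A *pair of indices* $j,l$ always consists of two different indices from one block. The Peirce space $V_{jl}$ has dimension $d_i$, the *Peirce constant* of that block. It is $1,2,4,8$ for Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$, and $\dim V_i-2$ for a Lorentz cone. We put $d_i=0$ if $r_i=1$.

Two elements *commute* if they are diagonal in a common frame. An element is *regular* if its eigenvalues within each block are distinct.

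Fix a frame and $w\in W\cap V_{++}$, and put $\mathcal O_w=Kw$. An *arrangement* of $w$ is an element of $W$ obtained by permuting the weights within blocks. Define

$$p_w(t)=\sum_{\text{arrangements }a}t^{\ell(a)},\qquad \ell(a)=\sum_{j<l,\ a_j>a_l}\dim V_{jl},$$

and put $\beta(w)=p_w(1)$ and $\chi(w)=p_w(-1)$. For regular $w$ we have $\beta(w)=\prod r_i!$.

For a self-adjoint operator, $n_-$ is the number of negative eigenvalues.

## 2 The Weighted Centers

In this section we define nonsingular centers (§ 2.1), reduce (1) to a vector field (§ 2.2), and describe the Newton system at a center (§ 2.3).

### 2.1 Basic Properties

Let $A:V\to Y$ be linear and onto, where $Y=\{0\}$ is allowed. Let $M:V\to V$ be linear with $\langle\xi,M\xi\rangle\ge0$ for all $\xi$. Let $\mathcal F$ be the set of $(x,z)$ that satisfy, for some $y$,

$$Ax=b,\qquad A^*y+z-Mx=c. \tag{2}$$

We call (2) a *monotone problem*, and a *program* if $M=0$. The set $\mathcal F$ is affine of dimension $N$, and

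$$\langle x-x',z-z'\rangle\ge0\qquad\text{for all }(x,z),(x',z')\in\mathcal F. \tag{3}$$

Throughout, problems are assumed *strictly feasible*: $\mathcal F$ meets $V_{++}\times V_{++}$. Put

$$\mathcal C_w=\{(x,z)\in V_{++}\times V_{++}:\ x\text{ and }z\text{ commute},\ xz\in\mathcal O_w\}.$$

The $w$-centers are the points of $\mathcal C_w\cap\mathcal F$. For programs this agrees with (1), since $K$ is transitive on the ordered frames of each block.

Let $T_u$ and $N_u$ be the tangent and normal spaces of $\mathcal O_w$ at $u$. By Proposition A.1, $x$ commutes with $u$ iff $x\in N_u$. The set

$$\mathcal Z_w=\{(u,x):u\in\mathcal O_w,\ x\in N_u\cap V_{++}\}$$

is open in the normal bundle and has convex fibers. The map $(u,x)\mapsto(x,x^{-1}u)$ carries it onto $\mathcal C_w$ and has the left inverse $(x,z)\mapsto(xz,x)$. Hence $\mathcal C_w$ is a connected real-analytic submanifold of dimension $N$.

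**Definition 2.1** *A $w$-center is nonsingular if $\mathcal C_w$ and $\mathcal F$ meet transversally there.*

For regular $w$, the variables $\lambda$ and $S\in\mathfrak l$ in $Q\exp(S)\lambda$ are local coordinates on $\mathcal C_w$ (see Proposition A.1 for $\mathfrak l$). A center of a program is then nonsingular iff the Newton matrix of the Q method [2, (5)] is nonsingular there.

**Lemma 2.1** *Fix $A$, $M$ and $w$. For almost all $(b,c)$, every $w$-center is nonsingular and has regular $x$ and $z$.*

**Proof:** The centers correspond to the fiber over $(b,c)$ of the map

$$\mathcal C_w\times Y\to Y\times V,\qquad (x,z,y)\mapsto(Ax,\ A^*y+z-Mx).$$

A center is nonsingular iff it is a regular point of this map, so Sard's theorem gives the first claim. The points where $x$ or $z$ is not regular form a proper analytic subset of $\mathcal C_w\times Y$. This is a null set, and so is its image, because both manifolds have the same dimension. ■

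### 2.2 Reduction to the Orbit

Let $J(x)$ be the derivative of $\log$ at $x\in V_{++}$.

**Lemma 2.2** *Let $x,u\in V_{++}$.*

1. *$J(x)$ is self-adjoint and positive definite. If $x$ and $u$ commute, then $J(x)u=x^{-1}u$.*
2. *$\langle x,J(x)u\rangle=\operatorname{tr}u$ and $J(x)u\succeq\lambda_{\min}(u)\,x^{-1}$.*
3. *The function $x\mapsto\langle u,\log x\rangle$ has gradient $J(x)u$ and negative definite Hessian.*

**Proof:** We have

$$\log x=\int_0^\infty\big[(1+t)^{-1}e-(x+te)^{-1}\big]dt,\qquad J(x)=\int_0^\infty P(x+te)^{-1}dt.$$

The last integrand is positive definite and preserves the cone. If $x=\sum\lambda_jf_j$, then $J(x)f_j=f_j/\lambda_j$. This gives part 1, and $J(x)x=e$, $J(x)e=x^{-1}$. Part 2 follows.

For part 3, put $a=x+te$ and write a direction $h\ne0$ as $h=P(a^{1/2})v$. Then

$$(a+sh)^{-1}=P(a^{-1/2})(e+sv)^{-1}.$$

The second derivative at $s=0$ is $2P(a^{-1/2})v^2$. This is a nonzero element of the cone, so its inner product with $u$ is positive. Integrate over $t$. ■

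**Lemma 2.3** *For every $u\in V_{++}$ there is exactly one $x=x(u)\in V_{++}$ with $(x,J(x)u)\in\mathcal F$. It depends smoothly on $(u,b,c)$.*

**Proof:** The equations are

$$Ax=b,\qquad A^*y+J(x)u-Mx=c. \tag{4}$$

By Lemma 2.2, $\langle x-x',J(x)u-J(x')u\rangle<0$ for $x\ne x'$. With (3) this proves uniqueness.

Let $G$ be the Hessian in Lemma 2.2. If $A\xi=0$ and $A^*\eta+(G-M)\xi=0$, then $\langle\xi,(G-M)\xi\rangle=0$. So $\xi=0$ and $\eta=0$. Thus the Jacobian of (4) in $(x,y)$ is invertible, and solutions persist and are smooth in $(u,b,c)$.

For existence, take a strictly feasible $(\hat x,\hat z)$. For $0\le t\le1$ put

$$\hat z_t=t\hat z+(1-t)J(\hat x)u,\qquad c_t=c+\hat z_t-\hat z.$$

Then $(\hat x,\hat z_t)$ is strictly feasible for $(b,c_t)$, and $\hat x$ solves (4) for $c_0$. If $x$ solves (4) for $c_t$ and $z=J(x)u$, then (3) gives

$$\langle x,\hat z_t\rangle+\langle\hat x,z\rangle\le\operatorname{tr}u+\langle\hat x,\hat z_t\rangle. \tag{5}$$

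So $x$, $z$ and $y$ are bounded uniformly in $t$. By Lemma 2.2, so is $x^{-1}$. The set of $t$ for which (4) is solvable is therefore open and closed in $[0,1]$, and it contains $1$. ■

Let $\Pi_u$ be the orthogonal projection onto $T_u$. Define a tangent vector field on $\mathcal O_w$ by

$$g(u)=\Pi_u\log x(u).$$

For a program define also

$$\Phi(u)=\max\{\langle u,\log x\rangle-\langle c,x\rangle:\ Ax=b,\ x\in V_{++}\}.$$

**Proposition 2.1** *The map $(x,z)\mapsto xz$ is a bijection from the $w$-centers onto the zeros of $g$. A center is nonsingular iff the corresponding zero is nondegenerate. For a program, $g$ is the gradient of $\Phi$ on $\mathcal O_w$.*

**Proof:** On $\mathcal O_w\times V_{++}$ put

$$\sigma(u,x)=\Pi_u\log x,\qquad \psi(u,x)=(x,J(x)u).$$

Since $x$ and $\log x$ have the same frames, the zero set of $\sigma$ is $\mathcal Z_w$. By Lemma 2.2, $\psi$ is an injective immersion with $\psi(\mathcal Z_w)=\mathcal C_w$. By Lemma 2.3, $\psi^{-1}(\mathcal F)$ is the graph of $x(u)$. So centers correspond to the points $u$ with $\sigma(u,x(u))=0$, and then $u=xz$.

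The derivative of $\sigma$ in $x$ is $\Pi_uJ(x)$, which is onto $T_u$. Hence the tangent space of $\mathcal Z_w$ is the kernel of $D\sigma$. The Jacobian of (4) is invertible, so $D\psi(\dot u,\dot x)$ is parallel to $\mathcal F$ iff $\dot x=Dx(u)\dot u$. The common tangent vectors of $\mathcal C_w$ and $\mathcal F$ therefore correspond to the solutions of $Dg(u)\dot u=0$. Both manifolds have dimension $N$ in $V\times V$, so the second claim follows.

For $M=0$, (4) is the optimality condition of the concave problem that defines $\Phi$. Its maximizer is $x(u)$, and hence $\nabla\Phi(u)=\log x(u)$. ■

### 2.3 The Newton System at a Center

Let $(x,z)\in\mathcal C_w$. Use a frame in which $x=\sum\lambda_jf_j$, $z=\sum\omega_jf_j$ and $\lambda_j\omega_j=w_j$. If $x$ is regular, define a self-adjoint operator $H$ by

$$Hf_j=\frac{\omega_j}{\lambda_j}f_j,\qquad H\xi=-\frac{\omega_j-\omega_l}{\lambda_j-\lambda_l}\,\xi\quad(\xi\in V_{jl}).$$

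**Lemma 2.4** *If $x$ is regular, then near $(x,z)$ the manifold $\mathcal C_w$ is the graph of the gradient of $\sum w_j\log\lambda_j(\cdot)$. The Hessian of this function at $x$ is $-H$.*

**Proof:** Near $x$ the eigenvalues and the frame are unique and smooth. So $\mathcal C_w$ is locally the graph of $\sum w_j\lambda_j(\cdot)^{-1}f_j(\cdot)$. Its tangent vectors are

$$\dot x=Sx+\sum\dot\lambda_jf_j,\qquad \dot z=Sz-\sum\frac{\omega_j}{\lambda_j}\dot\lambda_jf_j\qquad(S\in\mathfrak l).$$

By (8), $\dot\lambda_j=\langle f_j,\dot x\rangle$ and $\dot z=-H\dot x$. ■

If $z$ is also regular, $H$ is invertible. For a program, the Schur complement of the Q method is then, up to sign,

$$\Sigma=AH^{-1}A^*.$$

The center is singular iff some $\xi\neq0$ in $\ker A$ has $H\xi\in A^*Y$. This holds iff $\Sigma$ is singular.

**Remark 2.1** Off the central path $H$ can be indefinite. Taking $Ax=\langle a,x\rangle$ with $a\ne0$ and $\langle a,H^{-1}a\rangle=0$ then gives $\Sigma=0$. So Lemma 2.2 of [2] does not extend to all regular iterates.

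Call a center *ordered* if $(\lambda_j-\lambda_l)(\omega_j-\omega_l)<0$ for every pair of indices. Then $H$ is positive definite.

**Proposition 2.2** *Ordered centers are nonsingular, and there are at most $\beta(w)$ of them.*

**Proof:** If $(\xi,-H\xi)$ is parallel to $\mathcal F$, then (3) gives $\langle\xi,H\xi\rangle\le0$, so $\xi=0$.

Relabel the frame of an ordered center so that $\lambda$ decreases in each block. Then $\omega$ increases, and the products $a_j=\lambda_j\omega_j$ form an arrangement of $w$. Suppose $(x,z)$ and $(x',z')$ give the same arrangement. By (3) and Proposition A.1(3),

$$0\le\langle x-x',z-z'\rangle\le\sum_j(\lambda_j-\lambda_j')(\omega_j-\omega_j')=-\sum_j\frac{a_j(\lambda_j-\lambda_j')^2}{\lambda_j\lambda_j'}.$$

Hence $\lambda=\lambda'$ and $\omega=\omega'$, and equality holds in the lower bound for $\langle x,z'\rangle$. This forces the two labeled frames to coincide. So $(x,z)=(x',z')$. ■

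## 3 Symmetric Cone Programs

In this section we find the least number of centers of a program (§ 3.1), compute their indices (§ 3.2), and estimate the largest number (§ 3.3).

### 3.1 The Least Number

**Theorem 3.1** *Consider strictly feasible programs.*

1. *If all $w$-centers are nonsingular, there are at least $\beta(w)$ of them.*
2. *For every $A$ and $w$, there are $b$ and $c$ for which there are exactly $\beta(w)$ centers, all ordered.*
3. *If the primal central point with parameter $\mu$ is regular, then for all $w$ close enough to $\mu e$ there are exactly $\beta(w)$ centers, all ordered.*

**Proof:** In part 1, $\Phi$ is a Morse function on $\mathcal O_w$ by Proposition 2.1. By Theorem A.1 and the Morse relations, it has at least $p_w(1)$ critical points.

By part 1 and Proposition 2.2, it suffices in parts 2 and 3 to show that every center is ordered. Sort the eigenvalues of $x$ decreasingly in each block. The center is ordered if, within each block,

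$$\lambda_j/\lambda_{j+1}>w_{\max}/w_{\min}. \tag{6}$$

For part 2, take $\hat x\in V_{++}$ and put $b=A\hat x$, $c=\hat x^{-1}$ and $\rho=\operatorname{tr}w+\nu$. By (3), every center satisfies

$$\langle x,\hat x^{-1}\rangle+\langle\hat x,z\rangle\le\rho.$$

So $P(\hat x^{-1/2})x$ and $P(\hat x^{1/2})z$ are elements of the cone with trace at most $\rho$. Hence

$$x\preceq\rho\hat x,\qquad w_{\min}x^{-1}\preceq z\preceq\rho\hat x^{-1}.$$

Sorted eigenvalues are monotone, so $w_{\min}\hat\lambda_j/\rho\le\lambda_j\le\rho\hat\lambda_j$. Choose $\hat x$ with $\hat\lambda_j/\hat\lambda_{j+1}>\rho^2w_{\max}/w_{\min}^2$ in each block. Then (6) holds.

For part 3, the central point is $x(\mu e)$. Every center has $x=x(u)$ with $\|u-\mu e\|=\|w-\mu e\|$. As $w\to\mu e$, the left side of (6) stays above a constant greater than $1$, while the right side tends to $1$. ■

### 3.2 The Index of a Center

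For a center with regular $x$ and $z$, define

$$\iota=n_-(\Sigma)+\sum_{w_j>w_l,\ \omega_j<\omega_l}\dim V_{jl},$$

where the sum is over pairs of indices.

**Theorem 3.2** *Suppose all $w$-centers of a strictly feasible program are nonsingular and have regular $x$ and $z$. Then $\iota$ is the Morse index of $\Phi$ on $\mathcal O_w$ at $xz$. Consequently*

$$\sum_{\text{centers}}t^{\iota}=p_w(t)+(1+t)R(t),$$

*where $R$ is a polynomial with nonnegative integer coefficients.*

**Proof:** A pair of indices with $w_j>w_l$ is of exactly one of three types:

- type 1, if $\lambda_j<\lambda_l$;
- type 2, if $\omega_j<\omega_l$;
- type 3, if $\lambda_j>\lambda_l$ and $\omega_j>\omega_l$.

Let $m_1,m_2,m_3$ be the total dimensions of the corresponding Peirce spaces. Then $\dim\mathcal O_w=m_1+m_2+m_3$ and $n_-(H)=m_3$.

The function $F(u,x)=\langle u,\log x\rangle-\langle c,x\rangle$ on $\mathcal O_w\times\{x\in V_{++}:Ax=b\}$ is critical at $(xz,x)$. We count the number $n_+$ of positive eigenvalues of its Hessian in two ways, using the additivity of inertia under block elimination.

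The $x$-block is negative definite, and eliminating it leaves the Hessian of $\Phi$ on $\mathcal O_w$. So $n_+$ is $\dim\mathcal O_w$ minus the Morse index.

By Proposition A.1(2), the $u$-block is nonsingular and has $m_1$ positive eigenvalues. Eliminating it amounts to substituting the nearby critical point $u=\sum w_jf_j(x)$. By Lemma 2.4, this leaves the form $-H$ on $\ker A$. Since $\Sigma$ is nonsingular, $V$ is the $H$-orthogonal direct sum of $\ker A$ and $H^{-1}A^*Y$. On the second summand the form $H$ is congruent to $\Sigma$. Therefore

$$n_+=m_1+m_3-n_-(\Sigma).$$

The Morse index is thus $m_2+n_-(\Sigma)=\iota$. The last claim follows from Theorem A.1 and the Morse relations. ■

**Corollary 3.1** *Under the same assumptions, $\Sigma$ is positive definite at some center. If all $d_i$ are even, the number of centers is exactly*

$$\beta(w)+2\,\#\{\text{centers with }\det\Sigma<0\}.$$

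**Proof:** A minimizer of $\Phi$ on $\mathcal O_w$ has $\iota=0$. If all $d_i$ are even, then $(-1)^\iota$ is the sign of $\det\Sigma$, and $p_w(-1)=\beta(w)$. Put $t=-1$ in the theorem. ■

### 3.3 The Largest Number

The upper bound holds for every $M$.

**Theorem 3.3** *If $w$ is regular, a monotone problem has at most $2^N\prod r_i!$ nonsingular $w$-centers.*

**Proof:** The following polynomials vanish on $\mathcal C_w$:

$$q_S=\langle Sx,z\rangle\quad(S\in\mathfrak k),\qquad h_{ik}=\operatorname{tr}\big((x_iz_i)^k\big)-\operatorname{tr}\big(w_i^k\big)\quad(1\le k\le r_i).$$

Here the subscript $i$ denotes the component in $V_i$. Work in the frame of a center, and put $u=xz$.

The gradient of $q_S$ is $(-Sz,Sx)$. Since $w$ is regular, $(\lambda_j,\omega_j)\ne(\lambda_l,\omega_l)$ for every pair of indices. By (8), these gradients span a subspace of $W^\perp\times W^\perp$ of dimension $N-\nu$.

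The gradient of $h_{ik}$ is $k(u_i^{k-1}z_i,\ u_i^{k-1}x_i)\in W\times W$. These $\nu$ vectors are independent by Vandermonde's determinant.

Take any finite set of nonsingular centers. For generic $S_1,\dots,S_{N-\nu}\in\mathfrak k$, the $N$ polynomials $q_{S_p}$ and $h_{ik}$ have independent gradients at each of these centers. The common kernel of their differentials is then the tangent space of $\mathcal C_w$. By transversality, each chosen center is a nonsingular zero of the same $N$ polynomials restricted to $\mathcal F\cong\mathbb R^N$. Bézout's theorem bounds the number of such zeros by

$$2^{N-\nu}\prod_i\prod_{k=1}^{r_i}2k=2^N\prod_ir_i!.\qquad■$$

For matrices, $\log r!$ is of order $r\log r$, while $N$ is of order $r^2$. The next theorem shows that exponential growth in $N$ does occur.

**Theorem 3.4** *Let $V$ consist of the Hermitian matrices of order $r\ge2$ over $\mathbb R$, $\mathbb C$ or $\mathbb H$. For every $\epsilon>0$ there are a strictly feasible program and a regular $w$ with $\|w-e\|<\epsilon$ such that all $w$-centers are nonsingular and their number is at least*

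$$\exp(N/8-Cr\log r).$$

*Here $C$ is an absolute constant.*

**Proof:** We first find a subspace that meets a Grassmannian in many points. Then we turn these points into local maxima of $\Phi$.

Let $d$ be the Peirce constant, $k=\lfloor r/2\rfloor$ and $s=\operatorname{diag}(I_k,-I_{r-k})$. The orbit $Ks$ has dimension $m=dk(r-k)$ and lies on the sphere of radius $\sqrt r$.

A rotation generator with off-diagonal block $B$ moves $s$ at speed $\sqrt8\,\|B\|_F$. Write $\sigma_j$ for the area of the unit sphere in $\mathbb R^j$, and put $\Gamma_p=\prod_{j\le p}\sigma_{dj}$. By (9),

$$\operatorname{vol}(Ks)=8^{m/2}\,\frac{\Gamma_r}{\Gamma_k\Gamma_{r-k}}.$$

By Theorem A.2, some linear subspace $L$ of codimension $m$ meets $Ks$ in a finite set of size at least

$$E=\frac{2\operatorname{vol}(Ks)}{r^{m/2}\sigma_{m+1}}.$$

Stirling's formula gives $\log\sigma_j=\frac j2\log\frac{2\pi e}{j}+O(\log(j+1))$; in this computation $e$ is Euler's number. Summing,

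$$\log\Gamma_p=\frac{dp^2}{4}\log\frac{2\pi e}{dp}+\frac{dp^2}{8}+O(p\log(p+1)).$$

Up to errors $O(r\log r)$, we obtain

$$\log\operatorname{vol}(Ks)=\frac{dr^2}{8}\log\frac{8\pi e}{dr}+\frac{dr^2}{16},\qquad \log\big(r^{m/2}\sigma_{m+1}\big)=\frac{dr^2}{8}\log\frac{8\pi e}{dr}.$$

Since $N=dr^2/2+O(r)$, it follows that $\log E=N/8+O(r\log r)$.

Now choose $A$ with kernel $L$, and put $b=Ae$, $c=e$ and $w^0=e+\delta s$. Here $0<\delta<\min(1,\epsilon/\sqrt r)$. The pair $(e,e)$ is strictly feasible. By Lemma 2.2, the unique maximizer of $\langle u,\log x\rangle-\operatorname{tr}x$ over all of $V_{++}$ is $x=u$. Hence

$$\Phi(u)\le\langle u,\log u\rangle-\operatorname{tr}u,$$

with equality iff $Au=b$. The right side is constant on $\mathcal O_{w^0}$. So the global maximizers of $\Phi$ on $\mathcal O_{w^0}$ are exactly the points of the finite set $e+\delta(Ks\cap L)$.

Surround these points by disjoint closed balls in $V_{++}$. On the boundary of each ball, $\Phi$ restricted to $\mathcal O_{w^0}$ stays strictly below its maximum. The function $\Phi$ is continuous in $(u,b,c)$, and $\mathcal O_w$ is within Hausdorff distance $\|w-w^0\|$ of $\mathcal O_{w^0}$. So after any small change of $(w^0,b,c)$, the maximum of $\Phi$ over the part of the orbit in each ball is attained in the interior of that ball. Each ball therefore still yields a center.

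Choose first a regular $w$ near $w^0$, and then nearby data $(b,c)$ as in Lemma 2.1. ■

## 4 Monotone Complementarity Problems

For general $M$ the field $g$ need not be a gradient. In this section we show that the least number of centers drops from $\beta(w)$ to $\chi(w)$. We first evaluate $\chi(w)$.

**Lemma 4.1** *Let $k_{i1},k_{i2},\dots$ be the multiplicities of the weights in block $i$. Then $\chi(w)=\prod\chi_i$, where*

$$\chi_i=\begin{cases}r_i!\big/\prod_ak_{ia}!& d_i\text{ even},\\[2pt] \lfloor r_i/2\rfloor!\big/\prod_a\lfloor k_{ia}/2\rfloor!& d_i\text{ odd, at most one }k_{ia}\text{ odd},\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Proof:** The polynomial $p_w$ factors over the blocks. If $d_i$ is even, every arrangement contributes $1$.

Let $d_i$ be odd. In an arrangement, exchange the entries in the first positions $2p-1,2p$ where they differ. This involution changes the sign of the contribution. The arrangements on which it is undefined have equal entries in all positions $2p-1,2p$, so they have an even number of inversions. They exist iff at most one multiplicity is odd, and their number is as stated. ■

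**Theorem 4.1** *Let $V$ and $w$ be arbitrary.*

1. *If $\chi(w)\ne0$, every strictly feasible monotone problem has a $w$-center. If all its $w$-centers are nonsingular, there are at least $\chi(w)$ of them.*
2. *There is a strictly feasible problem with skew-adjoint $M$ that has exactly $\chi(w)$ centers, all nonsingular.*

**Proof:** Part 1 follows from Proposition 2.1, Theorem A.1 and the Poincaré–Hopf theorem.

For part 2, take $D\in\mathfrak k$ such that $\{\exp tD\}$ is dense in a maximal torus $T$ of $K$. Consider the problem

$$z=e+Dx, \tag{7}$$

that is, $Y=\{0\}$, $M=D$ and $c=e$. Since $De=0$, the pair $(e,e)$ is feasible.

In the frame of a center, $Dx=z-e$ lies in $W$. By (8) it also lies in $W^\perp$. So $Dx=0$ and $z=e$. Thus the centers are exactly the pairs $(u,e)$ with $u\in\mathcal O_w$ and $Du=0$.

We count these points by the argument of Hopf and Samelson [8]. They are the fixed points of $T$. If $u$ and $Qu$ are both fixed, then $T$ and $Q^{-1}TQ$ are maximal tori of the stabilizer of $u$, and so are conjugate in it. We may therefore take $Q$ in the normalizer of $T$. As $T$ has finite index in its normalizer, there are finitely many fixed points.

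At a fixed point $u$, the linearization of the field $u\mapsto Du$ is the skew-adjoint map $D|_{T_u}$. It is invertible, because a null vector would give a geodesic of fixed points. So its determinant is positive. By the Poincaré–Hopf theorem there are exactly $\chi(w)$ fixed points.

It remains to check nonsingularity. The tangent vectors of $\mathcal Z_w$ at $(u,u)$ are $(\xi,\xi+\eta)$ with $\xi\in T_u$ and $\eta\in N_u$. Since $(u+t\eta)^{-1}u=e-tu^{-1}\eta+O(t^2)$, those of $\mathcal C_w$ at $(u,e)$ are

$$(\xi+\eta,\ -u^{-1}\eta).$$

Such a vector is parallel to $\mathcal F$ iff $-u^{-1}\eta=D\xi+D\eta$. Take the inner product with $\eta$. Since $D$ is skew-adjoint and preserves $T_u$, we get $\langle\eta,u^{-1}\eta\rangle=0$. Hence $\eta=0$. Then $D\xi=0$, and so $\xi=0$. ■

**Corollary 4.1** *Every strictly feasible monotone problem on $V$ has a $w$-center iff, in each block with odd Peirce constant, at most one weight has odd multiplicity. This holds for all positive $w$ iff no block is an algebra of real symmetric matrices of order at least $2$ or the algebra of a Lorentz cone of odd dimension at least $3$.*

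**Proof:** Combine Lemma 4.1, Theorem 4.1 and the classification of simple Euclidean Jordan algebras. ■

## 5 Examples

In this section we make the obstruction of § 4 explicit, and show that it can arise from an ordinary SDP.

### 5.1 Symmetric Matrices and Lorentz Cones

For real symmetric matrices, (7) reads $Z=I+BX-XB$ with $B$ skew-symmetric. Take $B$ with nullity at most one. At a center, $X$ commutes with $B$, so its eigenspaces are invariant under $B$. Each eigenspace of odd dimension contains a null vector of $B$. Hence at most one weight has odd multiplicity.

For a Lorentz cone of dimension $d+2$ and two different weights, $\mathcal O_w$ is the sphere $S^d$. A generic strictly feasible program has at least two centers for every $d$. A strictly feasible monotone problem is guaranteed a center exactly when the hairy ball theorem applies, that is, when $d$ is even.

### 5.2 The Self-Dual Embedding

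Consider the SDP

$$\min\ X_{11}+X_{12}+X_{22}\qquad\text{s.t.}\quad X_{11}-X_{22}=4,\quad X\succeq0.$$

It is primal and dual strictly feasible. Put

$$E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad X=x_0I+x_1E_1+x_2E_2.$$

The self-dual embedding [18, 10] started at $X=Z=I$, $\tau=\kappa=\theta=1$, $y=0$ has the constraints

$$\begin{aligned}x_1&=2(\tau-\theta),& Z&=\tau I-yE_1+\tfrac12(\tau-\theta)E_2,\\ x_2&=4y+3(\tau-1),&\kappa&=4y-2x_0-x_2+3\theta.\end{aligned}$$

It is a monotone complementarity problem in the sense of [11], in the variables $(X,\tau)$ and $(Z,\kappa)$. The constraints imply $\langle X,Z\rangle+\tau\kappa=3\theta$.

Give the matrix block the weights $1+\delta$ and $1-\delta$, where $0<\delta<1$, and require $\tau\kappa=1$. Then $\theta=1$. With $t=\tau-1$, the condition $XZ=ZX$ becomes

$$t^2+3ty+4y^2=0.$$

This form is positive definite, so $t=y=0$. Then $X$ and $Z$ are multiples of $I$, which contradicts $\delta>0$. The embedding thus has no center for these weights, although they can be arbitrarily close to those of the starting point.

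Over complex Hermitian matrices the same data do have centers, as Theorem 4.1 predicts. They include

$$Z=I,\qquad \tau=\kappa=1,\qquad X=\begin{pmatrix}1&\pm i\delta\\ \mp i\delta&1\end{pmatrix}.$$

## 6 Conclusion

Unlike in linear programming, the eigenvalue products of the Q method do not determine a feasible iterate. Among strictly feasible problems with only nonsingular centers, the least number of centers is $\beta(w)$ for programs and $\chi(w)$ for monotone problems. An ordered center is determined by the arrangement of its weights.

For matrices over $\mathbb R$, $\mathbb C$ and $\mathbb H$ with distinct weights, the largest number of nonsingular centers is $e^{\Theta(N)}$. We have not determined the constant in the exponent. Our bounds place it asymptotically between $1/8$ and $\log2$.

## A Appendix

### A.1 Jordan Algebras

We use the spectral and Peirce decompositions, the standard properties of $P$, and the transitivity of $K$ on the ordered frames of each block [6, Chapters II–IV]. In a simple algebra, $x\preceq x'$ implies the same inequality between corresponding sorted eigenvalues, by the min-max theorem [7].

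Given a frame, $\mathfrak k=\mathfrak m\oplus\mathfrak l$, where $\mathfrak m$ annihilates $W$. The elements $S\in\mathfrak l$ correspond linearly and bijectively to families $\xi_{jl}\in V_{jl}$ $(j<l)$, in such a way that

$$Sa=\sum_{j<l}(a_l-a_j)\xi_{jl}\qquad(a\in W). \tag{8}$$

See [6, § VI.2]. The following consequences are known (compare [12, 15]); we include the short proof.

**Proposition A.1** *Let $u=\sum u_jf_j$.*

1. *The tangent space of $Ku$ at $u$ is $\bigoplus_{u_j\ne u_l}V_{jl}$. The normal space consists of the elements that commute with $u$.*
2. *For $a\in W$, the function $\langle\cdot,a\rangle$ on $Ku$ is critical at $u$. Its Hessian is $-(a_j-a_l)/(u_j-u_l)$ times the identity on each tangent $V_{jl}$.*
3. *Let $a$ be regular. Then $\langle u,a\rangle$ is at least the sum of the products of the eigenvalues of $u$ and $a$, paired in opposite order in each block. Equality holds only if $u$ is diagonal in the frame of $a$, with that pairing.*

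**Proof:** The tangent space is $\mathfrak ku$, which is given by (8). Its orthogonal complement is a direct sum of subalgebras, in each of which the component of $u$ is a multiple of the identity. Diagonalizing in each subalgebra shows that a normal vector commutes with $u$. The converse follows from (8) in a common frame.

Part 2 follows from $\langle S^2u,a\rangle=-\langle Su,Sa\rangle$.

For part 3, a minimizer of $\langle\cdot,a\rangle$ on $Ku$ commutes with $a$ by part 1. So it is diagonal in the frame of $a$. Apply the rearrangement inequality. ■

### A.2 Topology and Integral Geometry

If a Morse function on a compact manifold has $c_k$ critical points of index $k$, then $\sum c_kt^k$ equals the mod 2 Poincaré polynomial plus $(1+t)R(t)$, where $R$ has nonnegative integer coefficients. These are the *Morse relations*.

By the *Poincaré–Hopf theorem*, a vector field on a compact manifold with nonzero Euler characteristic has a zero. If all zeros of a vector field are nondegenerate, the signs of its Jacobian determinants there sum to the Euler characteristic.

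**Theorem A.1** ([3, 17]) *The mod 2 Poincaré polynomial of $\mathcal O_w$ is $p_w(t)$.*

The cited result states that on an orbit of the isotropy representation of a symmetric space, a linear function with nondegenerate critical points satisfies the Morse relations with $R=0$. The action of $K$ on $V$ is the isotropy representation of $V_{++}$. Take $a\in W$ strictly decreasing in each block. By Proposition A.1, the critical points of $\langle\cdot,a\rangle$ are the arrangements of $w$, and their indices are given by $\ell$.

**Theorem A.2** (Crofton's formula, see [9]) *Let $\mathcal O$ be a compact $m$-dimensional submanifold of the sphere of radius $\rho$ about the origin in $\mathbb R^N$. Let $L$ be a uniformly random linear subspace of codimension $m$. Then*

$$\mathbb E\,\#(\mathcal O\cap L)=\frac{2\operatorname{vol}(\mathcal O)}{\rho^m\sigma_{m+1}}.$$

Finally, consider the Grassmannian of $k$-planes in $\mathbb R^r$, $\mathbb C^r$ or $\mathbb H^r$, with $d=1,2,4$ respectively. Give its tangent vectors, which are $k\times(r-k)$ matrices, the Frobenius norm. Its volume is

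$$\frac{\prod_{j\le r}\sigma_{dj}}{\prod_{j\le k}\sigma_{dj}\ \prod_{j\le r-k}\sigma_{dj}}. \tag{9}$$

This standard formula follows by fibering the manifold of complete flags over the Grassmannian, and over successive projective spaces of volumes $\sigma_{dj}/\sigma_d$.
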